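\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assm}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{The most active site of a supercritical Hawkes process with long-range interactions}
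\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the supercritical linear Hawkes process on $\Z$ whose interactions decay like the distance to the power $-(1+\alpha)$. The baseline intensities $\mu_j$ are bounded and not all zero, and the memory kernel has a smaller exponential growth rate than the process. We ask whether one site eventually has the largest number of events and keeps this lead forever. This happens almost surely if $\alpha>1$ and $\sum_j\mu_j\log(2+|j|)<\infty$, and has probability zero in every other case. Under the same summability condition and for $\alpha\le1$, every site takes the lead at arbitrarily late times, and $t^{1/\alpha-1+o(1)}$ sites have led by time $t$. The position of the leader, divided by $t^{1/\alpha-1}$ (by $\log t$ if $\alpha=1$), then converges to an explicit Cauchy law. The proofs rely on a low-frequency expansion of Fourier martingales.
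\end{abstract}

\section{Introduction}

Hawkes processes \cite{Ha} describe streams of events in which each occurrence raises the rate of later ones. Their multivariate version is a common model for networks of neurons. Each site $i$ carries a counting process $(Z^i_t)_{t\ge0}$, and in the linear case its intensity is
\begin{equation}\label{eq:int}
\lambda^i_t=\mu_i+\sum_j\int_0^{t-}\varphi_{ji}(t-s)\,dZ^j_s .
\end{equation}

Delattre, Fournier and Hoffmann \cite{DFH} constructed these processes on infinite graphs. For nearest-neighbor interactions on $\Z^d$, they proved laws of large numbers and, in particular cases, described the spread of a single impulse. Belmabrouk \cite{Be} considered power-law interactions on $\Z$. In the supercritical law of large numbers of \cite{Be}, the limit of $e^{-\theta t}Z^i_t$, where $\theta$ is the growth rate, depends neither on the site $i$ nor on the range of the interaction.

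In this paper we keep the supercritical model of \cite{Be}, in which
\begin{itemize}
\item the baseline intensities $(\mu_i)_{i\in\Z}$ form a bounded sequence,
\item $\varphi_{ji}(t)$ is proportional to $\varphi(t)/|i-j|^{1+\alpha}$ for $i\neq j$, where $\alpha>0$, $\int_0^\infty\varphi>1$, and $\varphi(t)\le Ce^{\kappa t}$ for some $\kappa<\theta$,
\end{itemize}
and we compare the sites with one another. \emph{Which site has fired the most, and does the answer eventually stop changing?}

Our main result is a necessary and sufficient condition. For a nonzero baseline, some site leads at all large times if and only if $\alpha>1$ and $\sum_j\mu_j\log(2+|j|)<\infty$. For example, if a single neuron receives external input, then one site wins when $\alpha>1$, whereas every site of $\Z$ leads again and again when $\alpha\le1$. The range therefore does cause a phase transition in the supercritical regime. It occurs at $\alpha=1$, and not at the value $\alpha=2$ that separates stable from Gaussian spreading. For $\alpha\le 1$, under the same summability condition, we also find the limit law of the leader. It is Cauchy for every such $\alpha$, although the spatial profile of the activity is $\alpha$-stable.

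The closest earlier result is due to Gr\"ubel and Kabluchko \cite{GK}. For branching random walks on $\Z$ with exponential moments, they expand the profile to all orders and show that its mode is eventually one of the two integers adjacent to a random shift of the mean position. Their argument uses the analyticity of the limit of the Biggins martingale \cite{Bi}. Related expansions, still with a Gaussian leading term, are in \cite{GL,Ga}. Theorem~\ref{thm:fix} below is a counterpart of the result of \cite{GK} that allows infinite variance and holds down to the optimal exponent. To our knowledge, the threshold and the behavior of the mode for $\alpha\le1$ have not been studied, either for Hawkes processes or for branching random walks.

The threshold has a simple heuristic explanation. The first excitation over a distance of order $R$ occurs when about $R^\alpha$ events have taken place. Its descendants make up a fraction of about $R^{-\alpha}$ of all later activity, so they move its center by about $R^{1-\alpha}$. These displacements are summable over dyadic $R$ exactly when $\alpha>1$. An unusually early long jump plays the role of a jackpot mutation in the Luria--Delbr\"uck experiment \cite{LD}, a mechanism known to produce $1$-stable laws (see \cite{Mo,Ber}).

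As in \cite{Bi,GK,AGJ}, the proofs start from martingales attached to the Fourier transform of the profile. Analyticity is not available here. We replace it by an $\mathbb L^p$ expansion of the martingale limit, in which each excitation contributes separately, weighted by the size of its progeny (Lemma~\ref{lem:exp}). Given the genealogy, the position of the leader is then close to a sum of independent variables.

Section~\ref{sec2} defines the model and states the results, which are proved in Section~\ref{sec3}. Appendix~\ref{appA} contains the estimates involving stable laws, and Appendix~\ref{appB} contains two technical lemmas.

\section{Main results}\label{sec2}

Let $a(0)=0$ and $a(j)=c(\alpha)|j|^{-1-\alpha}$ for $j\ne0$, where $c(\alpha)$ makes $a$ a probability on $\Z$. We consider \eqref{eq:int} with $\varphi_{ji}=a(i-j)\varphi$, that is,
\begin{equation}\label{eq:model}
\lambda^i_t=\mu_i+\sum_{j\neq i}\frac{c(\alpha)}{|i-j|^{1+\alpha}}\int_0^{t-}\varphi(t-s)\,dZ^j_s .
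\end{equation}
Write $\cL(w)=\int_0^\infty\varphi(t)e^{-wt}dt$. The conditions on $\varphi$ below are those of the supercritical theorem of \cite{Be}.

\begin{assm}\label{hyp}
\leavevmode
\begin{itemize}
\item The kernel $\varphi$ is measurable and non-negative. There are $0<\kappa<\theta$ and $C>0$ with $\cL(\theta)=1$ and $\varphi(t)\le Ce^{\kappa t}$ for all $t\geq0$.
\item The sequence $(\mu_j)_{j\in\Z}$ is non-negative, bounded and not identically zero.
\end{itemize}
\end{assm}

By \cite[Proposition~3, Remark~5(iii), Theorem~6]{DFH}, there is a process with intensities \eqref{eq:model} and $\sup_i\E Z^i_t<\infty$ for all $t$, and its law is unique. Set
\[
\bar m=\int_0^\infty t\varphi(t)e^{-\theta t}dt .
\]

A site $i$ is a \emph{leader} at time $t$ if $Z^i_t\ge1$ and $Z^i_t\ge Z^j_t$ for all $j\in\Z$. It is a \emph{permanent leader} if it is a leader at all sufficiently large times. The relevant condition on the baseline is
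\begin{equation}\label{eq:log}
\sum_{j\in\Z}\mu_j\log(2+|j|)<\infty .
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{hyp}, the probability that a permanent leader exists is $1$ if $\alpha>1$ and \eqref{eq:log} holds, and is $0$ otherwise.
\end{theorem}

The next two theorems describe both sides of the transition. The spatial scale of the activity at time $t$ is
\[
R_t=\begin{cases}
(k_\alpha t/\bar m)^{1/\alpha}&\text{if }\alpha<2,\\
\big(c(2)\,t\log t/(2\bar m)\big)^{1/2}&\text{if }\alpha=2,\\
\big(t\sum_jj^2a(j)/(2\bar m)\big)^{1/2}&\text{if }\alpha>2,
\end{cases}
\qquad k_\alpha=c(\alpha)\int_\R\frac{1-\cos x}{|x|^{1+\alpha}}dx .
\]
We denote by $q$ the density with characteristic function $e^{-|y|^{\alpha\wedge2}}$.

\subsection{Fixation regime}

\begin{theorem}\label{thm:fix}
Suppose that Assumption~\ref{hyp} and \eqref{eq:log} hold and that $\alpha>1$. There are a random variable $V>0$ and a real random variable $\Xi$ without atoms such that, almost surely, the integer nearest to $\Xi$ is the only leader at all large times and, for all $i,j\in\Z$,
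\[
R_t^3e^{-\theta t}\big(Z^i_t-Z^j_t\big)\underset{t\to\infty}{\longrightarrow}\frac{|q''(0)|\,V}{2\theta\bar m}\Big((j-\Xi)^2-(i-\Xi)^2\Big).
\]
\end{theorem}

In particular, the sites of any finite set are eventually ranked by their distance to $\Xi$. A formula for $\Xi$ is given in \eqref{eq:Xi}.

\subsection{Turnover regime}

When $\sum_j\mu_j<\infty$, only finitely many events occur before any given time. Let $L_t$ be the smallest leader at time $t$, with $L_t=0$ before the first event. Let $\mathcal N_t$ be the number of sites that have been leaders during $[0,t]$. Let $(\mathcal C_s)_{s\ge0}$ be the standard Cauchy process, the L\'evy process with $\E e^{\ii y\mathcal C_s}=e^{-s|y|}$.

\begin{theorem}\label{thm:turn}
Suppose that Assumption~\ref{hyp} and \eqref{eq:log} hold and that $\alpha\le1$.
\begin{itemize}
\item[(i)] Almost surely, each site of $\Z$ is the only leader at arbitrarily large times.
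\item[(ii)] If $\alpha<1$, then, in law as $t\to\infty$,
\[
\frac{t}{R_t}\,L_t\longrightarrow\frac{\pi}{2\theta}\tan\Big(\frac{\pi\alpha}2\Big)\frac{\Gamma(1+2/\alpha)}{\Gamma(3/\alpha)}\;\mathcal C_1 .
\]
\item[(iii)] If $\alpha=1$, then, in finite-dimensional distributions as $t\to\infty$,
\[
\Big(\frac{L_{t^s}}{\log t}\Big)_{s>0}\longrightarrow\Big(\frac{3}{\pi\theta\bar m}\,\mathcal C_s\Big)_{s>0}.
\]
\item[(iv)] Almost surely, $\log\mathcal N_t/\log t\to1/\alpha-1$.
\end{itemize}
\end{theorem}

\begin{remark}
The limits in (ii) and (iii) do not depend on the baseline. By (iv), an exponent $\alpha\le1$ can be read from the successive leaders of a single trajectory.
\end{remark}

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:fix} and~\ref{thm:turn}}\label{sec3}

We use the cluster construction of Hawkes and Oakes \cite{HO}. \emph{Immigrant} events form a Poisson process on $[0,\infty)\times\Z$ with intensity $\mu_j\,dt$. Independently, each event at $(s,i)$ has children at the points $(t,j)$, $t>s$, of a Poisson process with intensity $\varphi(t-s)a(j-i)\,dt$. Then $Z^j_t$ is the number of events at site $j$ up to time $t$.

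For an event $v$, let $\sigma_v$ be its time, $S_v$ its site, $|v|$ its generation and $X_v$ its displacement from its parent. Let $\cT$ be the set of non-immigrant events. Let $\cG$ be the $\sigma$-field generated by the immigrants, the genealogy and all the times. Given $\cG$, the $X_v$, $v\in\cT$, are independent copies of a variable $X$ with law $a$.

A \emph{family} consists of one event $\varnothing$ at $(0,0)$ and its descendants. If $D$ is a function of a family, $D^v$ denotes its value on $v$ and its descendants, translated by $(-\sigma_v,-S_v)$. We write $D^{(n)}$ when $v$ is the $n$-th immigrant.

Put $\hat a(\xi)=\E\cos(\xi X)$. For $z\in[-1,1]$, define
\[
G_z(t)=1+\sum_{n\ge1}z^n\int_0^t\varphi^{\star n}(s)ds\quad(t\ge0),\qquad G_z(t)=0\quad(t<0).
\]
Thus $dG_1$ is the mean measure of the times in a family, and $\int_{[0,\infty)}e^{-ws}dG_1(s)<\infty$ for $w>\theta$. Our first lemma is a renewal estimate, proved in Appendix~\ref{appB}.

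\begin{lemma}\label{lem:ren}
There are an interval $J=[-\xi_0,\xi_0]$ with $0<\xi_0<\pi$, numbers $\gamma,\gamma'$ with $\max(\kappa,\theta/2)<\gamma<\gamma'<\theta$, and continuous even functions $b>0$ and $\psi$ on $J$ with the following properties.
\begin{itemize}
\item[(i)] The number $\theta_\xi=\theta-\psi(\xi)$ satisfies $\theta_\xi>\gamma$ and $\hat a(\xi)\cL(\theta_\xi)=1$.
\item[(ii)] $b(0)=1/(\theta\bar m)$, $\psi(\xi)>0$ for $\xi\neq0$, and $\psi(\xi)\sim(1-\hat a(\xi))/\bar m$ as $\xi\to0$.
\item[(iii)] For all $t\in\R$,
\[
|G_{\hat a(\xi)}(t)-b(\xi)e^{\theta_\xi t}|\le Ce^{\gamma t}\ \ (\xi\in J),\qquad|G_{\hat a(\xi)}(t)|\le Ce^{\gamma't}\ \ (\xi_0<|\xi|\le\pi).
\]
\end{itemize}
\end{lemma}

\paragraph{Convention.} Except in the first step of the proof of Theorem~\ref{thm:main}, we assume that $\sum_j\mu_j<\infty$. The immigrants can then be listed as $(\tau_n,Y_n)_{n\ge1}$, where $\tau_n/n$ has a positive finite limit and the $Y_n$ are i.i.d.\ with law proportional to $\mu$. By the Borel--Cantelli lemmas, almost surely,
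\begin{equation}\label{eq:Y}
\limsup_{n\to\infty}\frac{\log(2+|Y_n|)}{n}=\begin{cases}0&\text{if \eqref{eq:log} holds},\\ \infty&\text{otherwise.}\end{cases}
\end{equation}
We work conditionally on the immigrants. The symbols $\P$, $\E$ and $\|\cdot\|_p$ refer to the conditional law, and constants may depend on the immigrants. The unconditional statements follow by integration.

\subsection{A smooth approximation of the profile}

In a family, define
\[
F_t(\xi)=\sum_{v:\,\sigma_v\le t}e^{\ii\xi S_v},\qquad W_n(\xi)=\sum_{|v|=n}e^{-\theta_\xi\sigma_v+\ii\xi S_v}\quad(\xi\in J).
\]
By Lemma~\ref{lem:ren}(i), $W_n(\xi)$ is a martingale with mean $1$. Let $W(\xi)$ be its limit, set to $0$ where the limit does not exist. This function is jointly measurable, and $W(-\xi)=\overline{W(\xi)}$. We write $W=W(0)$.

\begin{lemma}\label{lem:L2}
The martingales $W_n(\xi)$ are bounded in $\mathbb L^2$, uniformly in $\xi\in J$, and $W$ is not constant. For all $t\in\R$,
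\[
\|F_t(\xi)-b(\xi)e^{\theta_\xi t}W(\xi)\|_2\le Ce^{\gamma t}\ \ (\xi\in J),\qquad\|F_t(\xi)\|_2\le Ce^{\gamma't}\ \ (\xi_0<|\xi|\le\pi).
\]
\end{lemma}

\begin{proof}
Fix $\xi$. For a real measurable $f$ on $[0,\infty)$ with $e^{\gamma s}f(s)$ bounded, put
\[
U_n[f]=\sum_{|v|=n}f(\sigma_v)e^{\ii\xi S_v},\qquad\mathcal Kf(s)=\hat a(\xi)\int_0^\infty\varphi(r)f(s+r)dr .
\]
Let $\Delta_0[f]=f(0)$ and $\Delta_n[f]=U_n[f]-U_{n-1}[\mathcal Kf]$ for $n\ge1$. Given the earlier generations, generation $n$ is a Poisson process and $\Delta_n[f]$ is a compensated sum over it. Hence the $\Delta_n[f]$ are orthogonal, and
\begin{equation}\label{eq:iso}
\Big\|\sum_{n\ge0}\Delta_n[f]\Big\|_2^2=\sum_{n\ge0}\|\Delta_n[f]\|_2^2=\int_{[0,\infty)}f^2\,dG_1 .
\end{equation}
For $f_1(s)=e^{-\theta_\xi s}$ we have $\mathcal Kf_1=f_1$, so the partial sums are the $W_n(\xi)$. Since $2\theta_\xi>2\gamma>\theta$, they are uniformly bounded in $\mathbb L^2$. Also $\operatorname{Var}W\ge\cL(2\theta)>0$.

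For $f_2(s)=G_{\hat a(\xi)}(t-s)$ we have $f_2(s)-\mathcal Kf_2(s)=\one_{\{s\le t\}}$. Only finitely many events occur before $t$, so $\sum_n\Delta_n[f_2]=F_t(\xi)$. Now apply \eqref{eq:iso} to $f_2-b(\xi)e^{\theta_\xi t}f_1$ if $\xi\in J$, and to $f_2$ otherwise. By Lemma~\ref{lem:ren}(iii), these functions are bounded by $Ce^{\gamma(t-s)}$ and $Ce^{\gamma'(t-s)}$ respectively.
\end{proof}

Decomposing $W_n(\xi)$ along the first generation and passing to the limit in $\mathbb L^1$ gives
\begin{equation}\label{eq:fix}
W(\xi)=\sum_{|v|=1}e^{-\theta_\xi\sigma_v+\ii\xi X_v}W^v(\xi)\quad\text{a.s.}
\end{equation}
For the whole process, set
\[
V(\xi)=\sum_{n\ge1}e^{-\theta_\xi\tau_n+\ii\xi Y_n}W^{(n)}(\xi),\qquad V=V(0).
\]
Since $\sum_ne^{-\gamma\tau_n}<\infty$, both $V$ and $\int_J|V(\xi)|d\xi$ are almost surely finite. Moreover $V>0$ almost surely, because the $W^{(n)}$ are i.i.d., non-negative and of mean $1$. We introduce the deterministic quantities
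\[
\rho_t(d\xi)=\frac1{2\pi}b(\xi)e^{-t\psi(\xi)}\one_J(\xi)\,d\xi,\qquad\nu_t=\int\xi^2\rho_t(d\xi),
\]
and the smooth real function
\[
u_t(x)=\int V(\xi)e^{-\ii\xi x}\rho_t(d\xi),\qquad x\in\R .
\]

\begin{lemma}\label{lem:smooth}
Let $N_t=\sum_jZ^j_t$. There is $\delta>0$ such that, almost surely,
\[
\mathcal E_t:=\sup_{j\in\Z}|e^{-\theta t}Z^j_t-u_t(j)|+|e^{-\theta t}N_t-b(0)V|=O(e^{-\delta t}).
\]
\end{lemma}

\begin{proof}
We have $\sum_jZ^j_te^{\ii\xi j}=\sum_ne^{\ii\xi Y_n}F^{(n)}_{t-\tau_n}(\xi)$. By Lemma~\ref{lem:L2}, for $t\geq0$ this differs from $\one_J(\xi)b(\xi)e^{\theta_\xi t}V(\xi)$ by at most $Ce^{\gamma't}$ in $\mathbb L^2$. Fourier inversion and the case $\xi=0$ give $\|\mathcal E_t\|_2\le Ce^{-4\delta t}$, with $\delta=(\theta-\gamma')/4$.

Divide each interval $[k,k+1]$ into $\lceil e^{\delta k}\rceil$ equal parts. By Chebyshev's inequality and Borel--Cantelli, almost surely for large $k$ we have $\mathcal E_t\le e^{-\delta k}$ at all the division points. The bound extends to the intermediate times, up to a random factor. Indeed $Z^j_t$ and $N_t$ are non-decreasing, while $|u_t(x)|+|\partial_tu_t(x)|\le C\int_J|V(\xi)|d\xi$.
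\end{proof}

\subsection{Expansion at low frequency and location of the leader}

Fix $p\in(1,2)$, with $p<\alpha$ if $\alpha>1$, and let $\eta=\min(1,\alpha/p)$. The \emph{mass} of an event $v$ is the $\cG$-measurable variable $M_v=e^{-\theta\sigma_v}W^v$. By \eqref{eq:fix}, it is the sum of the masses of the children of $v$, so $M_v\le V$. Summing over all families, we have
\begin{equation}\label{eq:mass}
\E\sum_{|v|=k}M_v^r\le C\cL(r\theta)^k,\qquad\text{with }\cL(r\theta)<1,\qquad1<r\le2 .
\end{equation}
For an odd function $h$ with $h(X)\in\mathbb L^p$, define
\[
\Lambda[h]=\sum_{v\in\cT}M_vh(X_v).
\]
Given $\cG$, the terms are independent and symmetric. By \eqref{eq:mass} and the von Bahr--Esseen inequality \eqref{eq:vBE}, the series converges unconditionally in $\mathbb L^p$, and
\begin{equation}\label{eq:Lambda}
\|\Lambda[h]\|_p\le C\|h(X)\|_p .
\end{equation}
Under \eqref{eq:log}, the series $\Upsilon=\sum_ne^{-\theta\tau_n}W^{(n)}Y_n$ converges absolutely in $\mathbb L^2$, by \eqref{eq:Y}.

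The next lemma is the main estimate. What matters is that the exponent doubles in~(ii).

\begin{lemma}\label{lem:exp}
For $\xi\in J$:
\begin{itemize}
\item[(i)] $\|W(\xi)-W\|_p\le C|\xi|^\eta$;
\item[(ii)] if \eqref{eq:log} holds, $\big\|\Im V(\xi)-\xi\Upsilon-\Lambda[\sin(\xi\,\cdot)]\big\|_p\le C|\xi|^{2\eta}$.
\end{itemize}
\end{lemma}

\begin{proof}
From $|e^{\ii y}-1|\le\min(2,|y|)$ we get $\|e^{\ii\xi X}-1\|_p\le C|\xi|^\eta$. Hence also $\psi(\xi)\le C(1-\hat a(\xi))\le C|\xi|^\eta$. Put $\zeta(s,x)=e^{\psi(\xi)s+\ii\xi x}-1$. Then
\[
|\zeta(s,x)|\le\psi(\xi)se^{(\theta-\gamma)s}+|e^{\ii\xi x}-1|,\qquad\|\zeta(s,X)\|_p\le C|\xi|^\eta(1+s)e^{(\theta-\gamma)s}.
\]
By \eqref{eq:fix}, the centered variable $D=W(\xi)-W$ satisfies
\begin{equation}\label{eq:rec}
D=\sum_{|v|=1}e^{-\theta\sigma_v}\big(D^v+B^v(\sigma_v,X_v)\big)
\end{equation}
with $B(s,x)=\zeta(s,x)W(\xi)$. Lemma~\ref{lem:contr} gives (i).

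For (ii), consider in one family the centered variable
\[
D=\Im W(\xi)-\sum_{v\ne\varnothing}M_v\sin(\xi X_v).
\]
Splitting the sum according to the ancestor in the first generation, we see that $D$ satisfies \eqref{eq:rec} with
\begin{align*}
B(s,x)&=\Im\big[\zeta(s,x)W(\xi)\big]-W\sin(\xi x)\\
&=\Im\big[\zeta(s,x)(W(\xi)-W)\big]+(e^{\psi(\xi)s}-1)W\sin(\xi x).
\end{align*}
If $X$ is independent of the family, (i) yields $\|B(s,X)\|_p\le C|\xi|^{2\eta}(1+s)e^{(\theta-\gamma)s}$. So $\|D\|_p\le C|\xi|^{2\eta}$ by Lemma~\ref{lem:contr}. The variable in (ii) equals
\[
\sum_{n\ge1}e^{-\theta\tau_n}\Big(D^{(n)}+B^{(n)}(\tau_n,Y_n)+W^{(n)}\big(\sin(\xi Y_n)-\xi Y_n\big)\Big).
\]
The $n$-th term has norm at most $C|\xi|^{2\eta}e^{-\gamma\tau_n}(1+\tau_n+|Y_n|)^2$, and these bounds are summable by \eqref{eq:Y}.
\end{proof}

We now show that the leader is governed by the linear functional
\begin{equation}\label{eq:H}
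H_t=\frac{u_t'(0)}{\nu_t}=\frac1{\nu_t}\int\xi\,\Im V(\xi)\,\rho_t(d\xi).
\end{equation}
Condition \eqref{eq:log} is not needed for this step.

\begin{lemma}\label{lem:lead}
Almost surely, for large $t$ the function $u_t$ has a unique maximum point $\ell_t\in\R$, which is continuous in $t$. Moreover, as $t\to\infty$:
\begin{itemize}
\item[(i)] $\ell_t=(1+o(1))H_t/V$;
\item[(ii)] for each $K$, uniformly over the integers $j$ with $|j-\ell_t|\le K$,
\[
e^{-\theta t}Z^j_t=u_t(\ell_t)-\tfrac12V\nu_t\big((j-\ell_t)^2+o(1)\big);
\]
\item[(iii)] every leader at time $t$ is within distance $\frac12+o(1)$ of $\ell_t$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $V(\xi)-V=D_1(\xi)+D_2(\xi)$, where
\[
D_1(\xi)=\sum_ne^{-\theta_\xi\tau_n+\ii\xi Y_n}\big(W^{(n)}(\xi)-W^{(n)}\big).
\]
Lemma~\ref{lem:exp}(i) gives $\E|D_1(\xi)|\le C|\xi|^\eta$. The function $D_2$ vanishes at $0$ and is almost surely continuous on $J$, since $\sum_ne^{-\gamma\tau_n}W^{(n)}<\infty$. By Lemma~\ref{lem:rho}, almost surely $\int|\xi|^k|V(\xi)-V|\rho_t(d\xi)=o(R_t^{-k-1})$ for $k=0,1,2$, and therefore
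\begin{equation}\label{eq:llt}
\sup_{x\in\R}\big|R_t^{k+1}u_t^{(k)}(R_tx)-b(0)Vq^{(k)}(x)\big|\longrightarrow0,\qquad k=0,1,2 .
\end{equation}

The density $q$ vanishes at infinity, attains its maximum only at $0$, and has $q''(0)<0$. Fix a small $\eps>0$. For large $t$, $u_t$ is strictly concave on $[-\eps R_t,\eps R_t]$, and $u_t(x)\le u_t(0)-c/R_t$ for $|x|\ge\eps R_t$, with a random $c>0$. So $\ell_t$ exists, is unique, and is $o(R_t)$. It is continuous in $t$, being the locally bounded unique maximizer of a jointly continuous function.

By \eqref{eq:llt} and \eqref{eq:nu}, $u_t''(x)=-V\nu_t(1+o(1))$ uniformly for $|x|\le|\ell_t|+K$. As $u_t'(\ell_t)=0$, the mean value theorem gives (i). Taylor's formula and Lemma~\ref{lem:smooth} give (ii), because $e^{-\delta t}=o(\nu_t)$.

By concavity and the bound for $|x|\geq\eps R_t$, uniformly for $|j-\ell_t|\ge1$,
\[
e^{-\theta t}Z^j_t\le u_t(\ell_t)-\tfrac12V\nu_t(1+o(1)).
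\]
Comparing with an integer nearest to $\ell_t$ by means of (ii), we obtain (iii).
\end{proof}

\subsection{The masses and the Cauchy law}

Define the $\cG$-measurable function
\[
\Psi(y)=\sum_{v\in\cT}\big(1-\cos(yM_v/V)\big).
\]
Its growth is determined by the number of masses above a small level. This is a count with a random characteristic in the sense of Nerman \cite{Ne}; we give a direct argument.

\begin{lemma}\label{lem:Psi}
Almost surely, $\Psi(y)/|y|$ is bounded on $\R\setminus\{0\}$ and tends to $\pi/(2\theta\bar m)$ as $|y|\to\infty$. In particular, infinitely many $M_v$, $v\in\cT$, are positive.
\end{lemma}

\begin{proof}
For $x>0$, let $Q(x)=\sum_{v\in\cT}\one\{xW^v\ge e^{\theta\sigma_v}\}$. Let $\bar Q(x)$ be the sum obtained by averaging each indicator over $W^v$. If $N'_t$ is the number of events of $\cT$ up to time $t$, then
\[
\bar Q(x)=\int_{(0,\infty)}N'_{\theta^{-1}\log(xw)}\,\P(W\in dw).
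\]
By Lemma~\ref{lem:smooth}, $e^{-\theta t}N'_t$ is almost surely bounded on $\R$ and tends to $b(0)V$. Since $\E W=1$, dominated convergence gives $\bar Q(x)/x\to b(0)V$.

Given the generations up to $k$, the variables $W^v$ with $|v|=k$ are i.i.d. Hence, by \eqref{eq:mass},
\[
\|Q(x)-\bar Q(x)\|_2\le\sum_{k\ge1}\Big(\E\sum_{|v|=k}(xM_v)^{3/2}\Big)^{1/2}\le Cx^{3/4}.
\]
Borel--Cantelli along $x=n^4$ and the monotonicity of $Q$ show that $Q(x)/x\to b(0)V$ almost surely. As $Q(x)=0$ for $x<1/V$, we also have $Q(x)\le Kx$ for all $x$, with a random finite $K$.

For $y>0$, let $Q_y(x)=Q(yx)/y$. Then
\[
\frac{\Psi(Vy)}{y}=\int_0^\infty\big(1-\cos(1/x)\big)\,dQ_y(x).
\]
The integrand is at most $\min(2,x^{-2})$ and $Q_y(x)\le Kx$. So the integral is bounded, and the part outside $[\eps,1/\eps]$ is at most $4K\eps$. As $y\to\infty$, $Q_y(x)\to b(0)Vx$. The integral therefore tends to $b(0)V\int_0^\infty(1-\cos(1/x))dx=b(0)V\pi/2$.
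\end{proof}

\begin{lemma}\label{lem:cauchy}
Let $(h_t)$ be odd functions on $\Z$, each of them bounded, such that $h_t\to0$ pointwise and $\E|h_t(X)|\to s<\infty$. Then, almost surely,
\[
\E\big[e^{\ii\Lambda[h_t]/V}\,\big|\,\cG\big]\longrightarrow\exp\Big(-\frac{\pi s}{2\theta\bar m}\Big).
\]
\end{lemma}

\begin{proof}
For a bounded odd $h$, put $\eps_v=\sum_ja(j)\big(1-\cos(h(j)M_v/V)\big)$. Conditional independence, symmetry and $M_v\le V$ give
\begin{equation}\label{eq:prod}
\begin{gathered}
\E\big[e^{\ii\Lambda[h]/V}\,\big|\,\cG\big]=\prod_{v\in\cT}(1-\eps_v),\\
0\le\eps_v\le\E\min(2,|h(X)|),\qquad\sum_{v\in\cT}\eps_v=\sum_ja(j)\Psi(h(j)).
\end{gathered}
\end{equation}
For $h=h_t$, we thus have $\sup_v\eps_v\to0$. By Lemma~\ref{lem:Psi}, for each $\eps>0$ there is a finite random $K_\eps$ such that
\[
\Big|\Psi(y)-\frac{\pi|y|}{2\theta\bar m}\Big|\le\eps|y|+K_\eps\min(2,|y|),\qquad y\in\R .
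\]
Hence $\sum_v\eps_v\to\pi s/(2\theta\bar m)$, and the product has the stated limit.
\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:fix}]
Here $\eta=1$. Choose $\eps\in(0,1)$ with $p(1+\eps)<\alpha$, and define
\begin{equation}\label{eq:Xi}
\Xi=\frac1V\Big(\Upsilon+\sum_{v\in\cT}M_vX_v\Big).
\end{equation}
Since $|\sin y-y|\le2|y|^{1+\eps}$, Lemma~\ref{lem:exp}(ii) and \eqref{eq:Lambda} give $\|\Im V(\xi)-\xi V\Xi\|_p\le C|\xi|^{1+\eps}$. By \eqref{eq:H} and Lemma~\ref{lem:rho}, almost surely $H_t-V\Xi=O(R_t^{-\eps/2})$. Thus $\ell_t\to\Xi$.

The Erd\H{o}s--Littlewood--Offord inequality \cite{Er} states that a sum of $n$ nonzero reals with independent uniform signs takes any given value with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}$. Given $\cG$, choose $n$ events of $\cT$ with positive mass, and condition on everything except the signs of their displacements. Letting $n\to\infty$ shows that $\Xi$ has no atoms.

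In particular $\Xi\notin\frac12\Z$ almost surely. The two assertions now follow from Lemma~\ref{lem:lead}(iii) and (ii), together with \eqref{eq:nu}.
\end{proof}

The remaining proofs use the odd function
\begin{equation}\label{eq:g}
g_t(x)=\frac1{\nu_t}\int\xi\sin(\xi x)\rho_t(d\xi),
\end{equation}
which measures the effect of a jump of size $x$ on the leader at time $t$. It is studied in Lemma~\ref{lem:g}. In particular, it is bounded and $|g_t(x)|\le|x|$.

\begin{proof}[Proof of Theorem~\ref{thm:turn}]
Let $\omega_t=R_t/t$ if $\alpha<1$, and $\omega_t=\log t$ if $\alpha=1$. In both cases $\omega_t\to\infty$. Take $p=3/2$, so that $2\eta=4\alpha/3$. We integrate Lemma~\ref{lem:exp}(ii) against $\nu_t^{-1}\xi\rho_t(d\xi)$. By \eqref{eq:Lambda}, $\Lambda$ commutes with this integral, and \eqref{eq:nu} gives
\begin{equation}\label{eq:HL}
\|H_t-\Upsilon-\Lambda[g_t]\|_{3/2}\le CR_t^{1-4\alpha/3}\le C\omega_t\,t^{-1/3}.
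\end{equation}

\emph{Proof of (ii) and (iii).} If $\alpha<1$, apply Lemma~\ref{lem:cauchy} to $h_t=\beta g_t/\omega_t$, with $\beta\in\R$. If $\alpha=1$, apply it to finite sums $h_t=\sum_k\beta_kg_{t^{s_k}}/\log t$. These functions tend to $0$ pointwise, and the limits of $\E|h_t(X)|$ are given by Lemma~\ref{lem:g}. Recall that
\[
\E\exp\Big(\ii\sum_k\beta_k\mathcal C_{s_k}\Big)=\exp\Big(-\int_0^\infty\Big|\sum_k\beta_k\one_{\{r\le s_k\}}\Big|dr\Big).
\]
We obtain (ii) and (iii) with $\Lambda[g_t]/V$ in place of $L_t$, even conditionally on $\cG$. By \eqref{eq:HL}, the same limits hold for $H_t/V$. They hold for $L_t$ because $L_t=(1+o(1))H_t/V+O(1)$ almost surely, by Lemma~\ref{lem:lead}.

\emph{Proof of (i).} Since $|g_t(x)|\le|x|$, the variable $\limsup_k\Lambda[g_{2^k}]/\omega_{2^k}$ is unaffected by a change of finitely many $X_v$. Given $\cG$, it is therefore almost surely constant, by Kolmogorov's zero-one law. The conditional Cauchy limit and Fatou's lemma show that it exceeds any given level with positive conditional probability. So it equals $+\infty$. By symmetry, the lower limit is $-\infty$.

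By \eqref{eq:HL} and Borel--Cantelli,
\begin{equation}\label{eq:dyad}
H_{2^k}=\Upsilon+\Lambda[g_{2^k}]+o(k^{-2}\omega_{2^k})\quad\text{a.s.}
\end{equation}
Hence $\limsup\ell_t=+\infty$ and $\liminf\ell_t=-\infty$. By continuity, $\ell_t$ equals each integer $i$ at arbitrarily large times. By Lemma~\ref{lem:lead}(iii), after a random time that does not depend on $i$, the site $i$ is the only leader whenever $\ell_t=i$.

\emph{Proof of (iv).} For every $p\in(1,2)$, Lemma~\ref{lem:exp}(ii) and \eqref{eq:Lambda} give $\E|\Im V(\xi)|\le C|\xi|^{\alpha/p}$. By Lemma~\ref{lem:rho}, almost surely $H_t=O(R_t^{1-s})$ for all $s<\alpha$. There are finitely many leaders on a bounded time interval, so Lemma~\ref{lem:lead} yields $\mathcal N_t\le t^{1/\alpha-1+o(1)}$. This settles the case $\alpha=1$.

Let $\alpha<1$, and let $\chi_k$ be the characteristic function of $T_k=\Lambda[g_{2^k}]/(V\omega_{2^k})$ given $\cG$. We apply \eqref{eq:prod} to $h=\beta g_{2^k}/\omega_{2^k}$ with $|\beta|\le k^2$. Since $k^2/\omega_{2^k}\to0$, all the $\eps_v$ are at most $1$ for large $k$. Lemma~\ref{lem:Psi} gives $\Psi(y)\ge c|y|-K$ with $c>0$ and a finite $\cG$-measurable $K$. With Lemma~\ref{lem:g}(i), we get, for some $c'>0$ and all large $k$,
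\[
|\chi_k(\beta)|\le e^{K-c'|\beta|},\qquad|\beta|\le k^2 .
\]
Esseen's concentration inequality \cite{Es} now yields
\[
\P\big(|T_k|\le k^{-2}\,\big|\,\cG\big)\le Ck^{-2}\int_{-k^2}^{k^2}|\chi_k(\beta)|d\beta=O(k^{-2}).
\]
By Borel--Cantelli, \eqref{eq:dyad} and Lemma~\ref{lem:lead}(i), almost surely $|\ell_{2^k}|\ge\frac12k^{-2}\omega_{2^k}$ for large $k$. Every integer crossed by $\ell$ after a fixed random time has been a leader, so $\mathcal N_{2^k}\ge|\ell_{2^k}|-O(1)$. The lower bound follows, since $\mathcal N_t$ is non-decreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:fix} covers the case where $\alpha>1$ and \eqref{eq:log} holds. Three cases remain.

\emph{Step 1: $\sum_j\mu_j=\infty$.} There are infinitely many immigrants during $[0,1]$. Fix $t_0$ with $\int_0^{t_0}\varphi>0$. For each of these immigrants, count the children born within a delay $t_0$ on the neighboring site to its right. These counts are i.i.d.\ Poisson variables with positive mean, so they are unbounded. Thus $\sup_jZ^j_t=\infty$ for $t\ge t_0+1$, and there is no leader at such times.

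From now on $\sum_j\mu_j<\infty$. By Lemma~\ref{lem:lead}, it suffices to prove that the event $\mathcal B=\{\limsup_t|H_t|<\infty\}$ has probability zero. Grouping the families by the site of their immigrant, we write $H_t=\sum_jH^{[j]}_t$. The processes $H^{[j]}$ are independent. When $\mu_j>0$, $H^{[j]}$ is the functional \eqref{eq:H} for the baseline $\mu_j\one_{\{j\}}$, which satisfies \eqref{eq:log}.

\emph{Step 2: $\alpha\le1$.} Choose $j$ with $\mu_j>0$. By \eqref{eq:HL} and the conditional limit obtained above, $H^{[j]}_t/\omega_t$ converges in law to the product of a positive variable and an independent Cauchy variable. This law has no atoms, so $\sup_x\P(|H^{[j]}_t-x|\le K)\to0$ for every $K$. By independence, $\P(|H_t|\le K)\to0$. Hence $\P(\mathcal B)=0$.

\emph{Step 3: $\alpha>1$ and \eqref{eq:log} fails.} Each $H^{[j]}_t$ converges almost surely, by the proof of Theorem~\ref{thm:fix}. So $\P(\mathcal B)\in\{0,1\}$ by Kolmogorov's law, and we only need to show that $\P(\mathcal B)<1$.

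By \eqref{eq:Y}, there is a subsequence of indices $n$ along which $e^{-\theta\tau_n}|Y_n|\to\infty$. All limits below are taken along it. Define $s_n$ by $R_{s_n}=|Y_n|$, and let $t_n=s_n+\tau_n$. The contribution of the $n$-th family to $H_{t_n}$ is
\[
I_n=\frac{e^{-\theta\tau_n}}{\nu_{t_n}}\int\xi\,\Im\big(e^{\ii\xi Y_n}W^{(n)}(\xi)\big)\rho_{s_n}(d\xi)=e^{-\theta\tau_n}\frac{\nu_{s_n}}{\nu_{t_n}}\big(g_{s_n}(Y_n)W^{(n)}+r_n\big),
\]
where $\E|r_n|\le C$ by Lemma~\ref{lem:exp}(i). We have $\nu_{s_n}\ge\nu_{t_n}$, and $g_{s_n}(Y_n)/Y_n\to g(1)>0$ by Lemma~\ref{lem:g}. So there are numbers $c_n$ with $|c_n|\to\infty$ such that $I_n/c_n$ converges in law to $W$. Since $I_n$ is independent of $H_{t_n}-I_n$, for every $K$,
\[
\limsup_n\P(|H_{t_n}|\le K)\le\limsup_n\sup_x\P(|I_n-x|\le K)\le\max_x\P(W=x).
\]
Fatou's lemma and $K\to\infty$ give $\P(\mathcal B)\le\max_x\P(W=x)$. This is less than $1$, because $W$ is not constant.
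\end{proof}

\appendix

\section{\texorpdfstring{$\alpha$-stable estimates}{alpha-stable estimates}}\label{appA}

Comparing the series $1-\hat a(\xi)=\sum_ja(j)(1-\cos j\xi)$ with an integral for $\alpha\le2$, and using dominated convergence for $\alpha>2$, we find as $\xi\to0$
\[
1-\hat a(\xi)\sim\begin{cases}k_\alpha|\xi|^\alpha&\text{if }\alpha<2,\\ c(2)\,\xi^2\log(1/|\xi|)&\text{if }\alpha=2,\\ \frac12\xi^2\sum_jj^2a(j)&\text{if }\alpha>2.\end{cases}
\]
By Lemma~\ref{lem:ren}(ii), $\psi$ is regularly varying at $0$ with index $\alpha\wedge2$, and $t\psi(1/R_t)\to1$.

\begin{lemma}\label{lem:rho}
Let $r\ge0$. As $t\to\infty$, the function $y\mapsto(\one_J\,b\,e^{-t\psi})(y/R_t)$ converges to $b(0)e^{-|y|^{\alpha\wedge2}}$ in $\mathbb L^1(|y|^rdy)$. In particular,
\begin{equation}\label{eq:nu}
\int|\xi|^r\rho_t(d\xi)=O(R_t^{-r-1}),\qquad\nu_t\sim\frac{|q''(0)|}{\theta\bar m}R_t^{-3}.
\end{equation}
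Moreover, let $D(\xi)$ be a jointly measurable random function with $\E|D(\xi)|\le C|\xi|^s$ on $J$, and let $0\le s'<s$. Then, almost surely,
\[
\int|\xi|^r|D(\xi)|\rho_t(d\xi)=O(R_t^{-r-1-s'}).
\]
\end{lemma}

\begin{proof}
We have $t\psi(y/R_t)\to|y|^{\alpha\wedge2}$ pointwise. Since $\psi$ is continuous and positive away from $0$, Potter's bounds \cite[Theorem~1.5.6]{BGT} give $t\psi(y/R_t)\ge c|y|^{(\alpha\wedge2)/2}$ for $1\le|y|\le\xi_0R_t$ and large $t$. The first assertion follows by dominated convergence.

The same bound gives $\sup_{\xi\in J}|\xi|^{r+1+s'}e^{-t\psi(\xi)}=O(R_t^{-r-1-s'})$. The last assertion follows because $\int_J|D(\xi)|\,|\xi|^{-1-s'}d\xi$ has finite expectation.
\end{proof}

Define
\[
g(x)=\frac{q'(x)}{q''(0)}=\frac{\int_0^\infty y\sin(xy)e^{-y^{\alpha\wedge2}}dy}{\int_0^\infty y^2e^{-y^{\alpha\wedge2}}dy}.
\]
A symmetric stable law is a mixture of centered Gaussian laws, so $g(x)>0$ for $x>0$.

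\begin{lemma}\label{lem:g}
For large $t$, the function \eqref{eq:g} satisfies
\begin{equation}\label{eq:gb}
|g_t(x)|\le\min(|x|,CR_t),\qquad|g_t(x)-x|\le C|x|^3R_t^{-2}.
\end{equation}
As $t\to\infty$, $g_t(R_tx)/R_t\to g(x)$ uniformly on $\R$. Furthermore:
\begin{itemize}
\item[(i)] if $\alpha<1$,
\[
\frac t{R_t}\E|g_t(X)|\longrightarrow\bar m\tan\Big(\frac{\pi\alpha}2\Big)\frac{\Gamma(1+2/\alpha)}{\Gamma(3/\alpha)};
\]
\item[(ii)] if $\alpha=1$, for finitely many $\beta_k\in\R$ and $s_k>0$,
\[
\frac1{\log t}\E\Big|\sum_k\beta_kg_{t^{s_k}}(X)\Big|\longrightarrow\frac6{\pi^2}\int_0^\infty\Big|\sum_k\beta_k\one_{\{r\le s_k\}}\Big|dr .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The bounds and the uniform convergence follow from Lemma~\ref{lem:rho}, using $|\sin y|\le\min(|y|,1)$ and $|\sin y-y|\le|y|^3$.

(i) The quantity $R_t^{\alpha-1}\E|g_t(X)|$ is a Riemann sum with mesh $1/R_t$. By \eqref{eq:gb}, it is dominated by that of the integrable function $C\min(|x|,1)|x|^{-1-\alpha}$. It therefore tends to $2c(\alpha)\int_0^\infty g(x)x^{-1-\alpha}dx$. As $t=\bar mR_t^\alpha/k_\alpha$, Fubini's theorem shows that the limit in (i) is
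\[
\bar m\,\frac{\int_0^\infty g(x)x^{-1-\alpha}dx}{\int_0^\infty(1-\cos x)x^{-1-\alpha}dx}
=\bar m\,\frac{\int_0^\infty x^{-1-\alpha}\sin x\,dx}{\int_0^\infty x^{-1-\alpha}(1-\cos x)dx}\cdot\frac{\int_0^\infty y^{1+\alpha}e^{-y^\alpha}dy}{\int_0^\infty y^2e^{-y^\alpha}dy}.
\]
On the right, the two integrals in $x$ equal $-\Gamma(-\alpha)\sin(\pi\alpha/2)$ and $-\Gamma(-\alpha)\cos(\pi\alpha/2)$. The last ratio equals $\Gamma(1+2/\alpha)/\Gamma(3/\alpha)$.

(ii) By \eqref{eq:gb}, $\E|g_t(X)-X\one_{\{|X|\le R_t\}}|$ is bounded in $t$. Up to a bounded error, the expectation in (ii) is thus
\[
2c(1)\sum_{j\ge1}\frac1j\Big|\sum_k\beta_k\one_{\{j\le R_{t^{s_k}}\}}\Big| .
\]
We conclude from $c(1)=3/\pi^2$ and $\log R_{t^s}=s\log t+O(1)$.
\end{proof}

\section{Technical lemmas}\label{appB}

\begin{proof}[Proof of Lemma~\ref{lem:ren}]
The function $\cL$ is holomorphic on $\{\Re w>\kappa\}$. By the Riemann--Lebesgue lemma, it tends to $0$ as $|w|\to\infty$ in any smaller closed half-plane, so $1-\cL$ has finitely many zeros there. We have $|\cL(w)|<1$ for $\Re w\ge\theta$, $w\ne\theta$, and $\cL'(\theta)=-\bar m\neq0$. We can therefore choose $\gamma\in(\max(\kappa,\theta/2),\theta)$ such that the only zero of $1-\cL$ in $\{\Re w\ge\gamma\}$ is the simple zero $\theta$.

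By Rouch\'e's theorem, there is $z_0\in(0,1)$ such that, for $z\in[z_0,1]$, the function $1-z\cL$ has exactly one zero $\vartheta(z)$ in this half-plane and is uniformly bounded away from $0$ on the line $\Re w=\gamma$. By conjugation the zero is real. So $\vartheta(z)=\cL^{-1}(1/z)\in(\gamma,\theta]$, which is smooth and strictly increasing in $z$, with $\vartheta'(1)=1/\bar m$.

On $[0,\infty)$, the function $G_z-1$ is continuous, vanishes at $0$, and has Laplace transform
\[
\frac{z\cL(w)}{w(1-z\cL(w))},\qquad\Re w>\theta .
\]
By Plancherel's theorem and the Cauchy--Schwarz inequality, $\cL(w)/w$ is integrable on each vertical line with $\Re w>\kappa$. We may thus invert the transform on $\Re w=\theta+1$ and move the contour to $\Re w=\gamma$, crossing only the pole $\vartheta(z)$. Uniformly in $z\in[z_0,1]$, this gives
\[
\Big|G_z(t)-\frac{e^{\vartheta(z)t}}{z\vartheta(z)|\cL'(\vartheta(z))|}\Big|\le Ce^{\gamma t},\qquad t\ge0 .
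\]
The same bound holds for $t<0$, since then $G_z(t)=0$ and $e^{\vartheta(z)t}\le e^{\gamma t}$.

Choose $\xi_0$ such that $\hat a\ge z_0$ on $J$. For $z=\hat a(\xi)$, set $\theta_\xi=\vartheta(z)$ and $b(\xi)=1/(z\vartheta(z)|\cL'(\vartheta(z))|)$. Since $a(1),a(2)>0$, we have $|\hat a(\xi)|<1$ for $0<|\xi|\le\pi$. This proves all the statements on $J$. Finally, there is $z_1\in[z_0,1)$ with $|\hat a(\xi)|\le z_1$ for $\xi_0<|\xi|\le\pi$. For such $\xi$, $|G_{\hat a(\xi)}(t)|\le G_{z_1}(t)\le Ce^{\gamma't}$ with $\gamma'=\vartheta(z_1)$.
\end{proof}

We recall the von Bahr--Esseen inequality \cite{vBE}: for independent centered real variables $U_k$ and $1\le p\le2$,
\begin{equation}\label{eq:vBE}
\E\Big|\sum_kU_k\Big|^p\le2\sum_k\E|U_k|^p .
\end{equation}

\begin{lemma}\label{lem:contr}
Let $1<p\le2$. Let $D$ and $B(s,x)$ be measurable complex functions of a family, with $D\in\mathbb L^p$ centered, and suppose that \eqref{eq:rec} holds. Suppose also that, for $X$ independent of the family,
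\[
\|B(s,X)\|_p\le\eps(1+s)e^{(\theta-\gamma)s},\qquad s\ge0 .
\]
Then $\|D\|_p\le C\eps$, where $C$ depends only on $p$, $\gamma$ and $\varphi$.
\end{lemma}

\begin{proof}
Treating real and imaginary parts separately, we may assume that all variables are real. Define $\mathsf TD=\sum_{|v|=1}e^{-\theta\sigma_v}D^v$, so that $\mathsf T^nD=\sum_{|v|=n}e^{-\theta\sigma_v}D^v$. For any centered $D'\in\mathbb L^p$, applying \eqref{eq:vBE} conditionally on the first $n$ generations gives
\[
\|\mathsf T^nD'\|_p^p\le2\cL(p\theta)^n\|D'\|_p^p .
\]
The variable $D_0=D-\mathsf TD$ is centered, and $D=\sum_{k<n}\mathsf T^kD_0+\mathsf T^nD$. As $\cL(p\theta)<1$, we get $\|D\|_p\le C\|D_0\|_p$.

Now $D_0=\sum_{|v|=1}e^{-\theta\sigma_v}B^v(\sigma_v,X_v)$ is a sum over a Poisson process with intensity $\varphi(s)ds$ and independent marks. It is absolutely integrable because $\gamma>\kappa$. Being centered, it equals the corresponding compensated sum. The Burkholder--Davis--Gundy inequality and the subadditivity of $x\mapsto x^{p/2}$ give
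\[
\|D_0\|_p^p\le C\,\E\sum_{|v|=1}\big|e^{-\theta\sigma_v}B^v(\sigma_v,X_v)\big|^p\le C\eps^p\int_0^\infty\varphi(s)(1+s)^pe^{-p\gamma s}ds ,
\]
and the last integral is finite.
\end{proof}

\end{document}
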